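\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\def\R{\mathbb R}
\def\eps{\varepsilon}

\begin{document}

\title{Exact controllability and feedback tracking of the die profile for a non-isothermal extrusion process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the control of the product leaving a screw extruder. The model consists of the mass, moisture and energy balances in two zones separated by a moving interface, with viscous heating and a viscosity depending on time, moisture and temperature. The viscosity law is assumed to be Lipschitz, bounded above and below by positive constants, and nonincreasing in the temperature. Starting from any compatible Lipschitz state with both zones present, we show that any bounded Lipschitz profile of flow rate (bounded away from zero), moisture and temperature can be produced exactly at the die, after an arbitrarily short time and for all later times. The controls are bounded, but no actuator limits are imposed in advance. They are limits of an output feedback which needs only the die flow, the die temperature, the initial mass and a priori bounds on the data. This feedback gives exponential tracking with bounded controls and keeps the interface inside the barrel. An example shows that a time-varying mass in the barrel cannot in general be prescribed as well.
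\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} extruder is operated to deliver a melt of given moisture and temperature at a given rate. These quantities are strongly coupled. Moisture and temperature determine the viscosity. The viscosity determines the flow through the die and the length of the filled part of the barrel, and these in turn determine how much heat each particle receives. Industrial controllers are usually tuned on identified low-order models, see for instance \cite{Previdi}. The bi-zone models of \cite{Kul,LiCH} describe the coupling from first principles, by balance laws in a \emph{Partially Filled Zone (PFZ)} and a \emph{Fully Filled Zone (FFZ)} separated by a moving interface.

The mathematical theory of these models mostly concerns a constant viscosity, for which the mass balance decouples from the other equations. In this case, well-posedness near an equilibrium is proved in \cite{SDW}, and local exact controllability of the mass balance in \cite{DSWc}. Diagne, Shang and Wang \cite{DSW} stabilize the mass balance locally by a pressure feedback, and \cite{DSWn} adds moisture and temperature to the Lyapunov analysis. A global predictor feedback for the mass balance is given in \cite{DBK}, where changes of viscosity are represented by a known periodic modulation of the transport speed. A temperature-dependent viscosity is treated in \cite{DSM} by linearization. More recently, backstepping has been applied to a Stefan-type melting model \cite{Koga} and to a linear two-zone model with input delays \cite{ZQ}.

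Two problems are raised in the conclusion of \cite{DSW}. The first is the controllability of the boundary profile: can a desired moisture and temperature be obtained at the die? The second is control in the presence of unknown parameters and of time-varying disturbances in the pressure and the viscosity.

The first problem is one of nodal profile controllability, in the sense of Gugat, Herty and Schleper \cite{GHS} and Li \cite{LiT}; see also \cite{CW} for a nonlocal conservation law. The second is close to high-gain and funnel control \cite{IRS,LT}, which has been extended to distributed systems in \cite{BPS,HWD}. Those extensions require internal dynamics that map bounded signals to bounded signals. For the extruder, obtaining such a bound is the main difficulty.

In this paper we solve both problems for the coupled nonlinear model, when the viscosity law is Lipschitz, bounded above and below by positive constants, and nonincreasing in the temperature. The initial data and the demands are Lipschitz and of any size. The controls are the screw speed, the feed rate, the inlet moisture and a single, spatially uniform barrel temperature. They remain bounded for all time, by constants that depend on the data. To our knowledge, there is no earlier control result for large data in which the viscosity depends on the state. There are three obstacles:
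\begin{enumerate}
\item The interface must be kept away from both ends of the barrel, although neither its position nor the viscosity is known.
\item A change of barrel temperature acts on the die immediately, and again with the opposite sign one residence time later. This echo is amplified when the feed rate is below the die flow, and the amplification can exceed the thermal damping.
\item Setting the feed rate equal to the die flow removes the amplification. However, it copies the variations of the viscosity into the filling ratio, and these return to the die through the viscous heating of the PFZ, with a gain that need not be small.
\end{enumerate}
The first obstacle is removed by a lower bound for the length of the FFZ which holds for arbitrary controls. For the other two, the feed follows the die flow through a filter whose bandwidth is swept upwards periodically. During a sweep the filter is much faster than it was one residence time earlier, so it can follow all the variations that it has itself created. The damping gained during a long sweep pays for the amplification during the reset.

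Section \ref{sec2} presents the model. The results on feedback tracking (Theorem \ref{thm1}) and exact controllability (Theorem \ref{thm2}) are stated and proved in Section \ref{sec3}. Section \ref{sec4} shows that the second obstacle can make a fourth demand impossible to meet. Section \ref{sec5} concludes.

\section{Description of the model}\label{sec2}

We use the balance laws of \cite[Section 2]{SDW}, without assuming that the viscosity is constant. The screw speed $N$ is multiplied by the pitch, and the mass flows are divided by the mass per unit length of a full barrel. Thus $N$, the feed rate $F_{in}$ and the die flow $F_d$ are all velocities.

The PFZ is $0<x<l(t)$ and the FFZ is $l(t)<x<L$. The filling ratio $f$ equals $1$ in the FFZ. In the PFZ it satisfies
\begin{equation}\label{mass}
\partial_tf+N\partial_xf=0,\qquad
\dot l=\frac{F_d-Nf(t,l^-)}{1-f(t,l^-)} .
\end{equation}
The moisture $M$ and the temperature $T$ are continuous across the interface, and
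\begin{equation}\label{heat}
\partial_tM+v\,\partial_xM=0,\qquad
\partial_tT+v\,\partial_xT=c\,(T_b(t)-T)+\Omega,
\end{equation}
where
\[
(v,\Omega)=(N,\ \mu_pN^2\eta/f)\ \text{ in the PFZ},\qquad
(v,\Omega)=(F_d,\ \mu_fN^2\eta)\ \text{ in the FFZ}.
\]
Here $\eta=\eta(t,M,T)$ is the viscosity, $T_b$ is the barrel temperature, and $c,\mu_p,\mu_f$ are constants. We write $M_d,T_d,\eta_d$ for the values at the die $x=L$.

In the FFZ, the normalized excess pressure satisfies $\partial_xP=\eta(N-F_d)$ and $P(t,l)=0$. The die law is $P(t,L)=b(t)\eta_dF_d$, where $b$ is the die resistance. Eliminating $P$ gives
\begin{equation}\label{flow}
F_d=qN,\qquad q=\frac{I}{I+b\eta_d},\qquad I=\int_l^L\eta\,dx .
\end{equation}
For constant $\eta$ and $b$, \eqref{mass} and \eqref{flow} form the system of \cite{DSW}. The boundary and initial conditions are
\begin{equation}\label{bc}
(f,M,T)(t,0)=\Big(\frac{F_{in}}N,M_{in},T_{in}\Big)(t),\qquad
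(l,f,M,T)|_{t=0}=(l^0,f^0,M^0,T^0).
\end{equation}
The controls are $N,F_{in},M_{in}$ and $T_b$. The inlet temperature $T_{in}$ and the time dependence of $b$ and $\eta$ are disturbances.

In a \emph{solution}, $N,F_{in}>0$ and $M_{in}\in[0,1]$ are locally Lipschitz, and $T_b$ is locally bounded. The functions $l\in(0,L)$, $M$ and $T$ are locally Lipschitz up to the boundary, and so is $f\in(0,1)$ on the closed PFZ. The equations hold almost everywhere.

The \emph{hold-up} $m(t)=\int_0^Lf\,dx$ is the mass in the barrel, and $m_0=m(0)$. We put
\[
X(t)=\int_0^tF_d,\qquad U(t)=m_0+\int_0^tF_{in},\qquad
Y=X+L-l,\qquad h=\frac N{F_{in}} .
\]
By mass conservation, $m=U-X$.

It is convenient to label the particles by the mass coordinate $s=X(t)+\int_x^Lf(t,x')dx'$. By \eqref{mass}, $\partial_ts+v\partial_xs=0$ in both zones. The die, the interface and the inlet have labels $X$, $Y$ and $U$. In the variables $(t,s)$, the moisture is a function $\bar M(s)$, the value of $1/f$ in the PFZ is a function $g(s)>1$, and the temperature is denoted by $\Theta(t,s)$. We extend $g$ by a constant to $s<Y(0)$. The system becomes
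\begin{equation}\label{lag}
\begin{cases}
\dot X=qN,\qquad \dot Y=\dfrac{(1-q)N}{g(Y)-1},\qquad \dot U=F_{in},\\[2mm]
\partial_t\Theta=c(T_b-\Theta)+\Omega,\qquad
\Omega=N^2\eta(t,\bar M,\Theta)\big(\mu_pg\,\mathbf 1_{s>Y}+\mu_f\mathbf 1_{s<Y}\big),\\[1mm]
g(U)=h,\qquad \bar M(U)=M_{in},\qquad \Theta(t,U)=T_{in},
\end{cases}
\end{equation}
with $q$ as in \eqref{flow} and $I=\int_X^Y\eta\,ds$.

Conversely, given a solution of \eqref{lag}, set $x=L+X-s$ for $s\le Y$ and $x=\int_s^Ug$ for $s\ge Y$. The two expressions agree at $s=Y$, since they do so initially and their difference has zero time derivative. This bi-Lipschitz change of variables gives back \eqref{mass}--\eqref{bc}. In particular,
\begin{equation}\label{geom}
z:=L-l=Y-X,\qquad l=\int_Y^Ug\,ds,\qquad L-m=\int_Y^U(g-1)\,ds\le l .
\end{equation}

\section{Main results and their proofs}\label{sec3}

The demand consists of profiles $F_r(t),M_r(t),T_r(t)$ and a constant hold-up $m_r$. At constant flow, prescribing the hold-up amounts to prescribing the residence time. All data are measured by one constant $\Gamma\ge2$, which may be arbitrarily large.
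\begin{itemize}
\item[(H1)] $L,c,b,\eta\in[1/\Gamma,\Gamma]$, $\mu_p,\mu_f\in[0,\Gamma]$ and $|T_{in}|\le\Gamma$. The functions $b,T_{in}$ on $\R^+$ and $\eta$ on $\R^+\times[0,1]\times\R$ are $\Gamma$-Lipschitz, and $\eta$ is nonincreasing in $T$.
\item[(H2)] $l^0\in[1/\Gamma,L-1/\Gamma]$. The functions $f^0$ on $[0,l^0]$ and $M^0,T^0$ on $[0,L]$ are $\Gamma$-Lipschitz, with $f^0\in[1/\Gamma,1-1/\Gamma]$, $M^0\in[0,1]$, $|T^0|\le\Gamma$ and $T^0(0)=T_{in}(0)$.
\item[(H3)] $F_r,M_r,T_r$ are $\Gamma$-Lipschitz on $\R^+$, with $F_r\in[1/\Gamma,\Gamma]$, $M_r\in[0,1]$ and $|T_r|\le\Gamma$. Moreover, $m_r\in[1/\Gamma,L-1/\Gamma]$.
\end{itemize}

Fix a tolerance $\vartheta\in(0,1]$, and let $\chi(t)=\max\{1-t/\vartheta,0\}$ and $X_r(t)=\int_0^tF_r$. We connect the demands to the initial data by
\begin{align*}
T_*(t)&=\chi(t)T^0(L)+(1-\chi(t))T_r(t),\\
M_*(s)&=\chi(s-m_0)M^0(0)+(1-\chi(s-m_0))M_r(X_r^{-1}(s)),\qquad s\ge m_0 .
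\end{align*}
The feedback law is
\begin{equation}\label{feed}
\begin{cases}
N=1+k(t)\,(X_r-X),\\
F_{in}=N/h,\qquad \eps(t)\dot h=N-h\,\big(F_d-\lambda(m-m_r)\big),\qquad h(0)=1/f^0(0),\\
M_{in}=M_*(U),\\
T_b=k(t)\,F_d\,(T_*-T_d).
\end{cases}
\end{equation}
The time constant $\eps$ of the filter is continuous and $\Pi$-periodic. It is affine on $[0,1]$, and
\begin{equation}\label{eps}
\eps(t)=\eps_0e^{-A(t-1)}\quad\text{for }1\le t\le\Pi,
\end{equation}
where $A\ge1$, $\Pi>1$ and $\eps_0>0$ are design parameters.

The controller measures only $F_d$ and $T_d$. It also uses $m_0$, the initial inlet values and the demand, whose moisture component is needed one residence time in advance. It does not use $L,b,c,\mu_p,\mu_f,\eta,T_{in}$ or the position of the interface.

The following local result is proved in the Appendix.

\begin{prop}\label{prop1}
Assume (H1)--(H3), and let $k$ be a positive $C^1$ function. System \eqref{mass}--\eqref{bc} with the feedback \eqref{feed} has a unique maximal solution. It extends beyond any finite time up to which $z$, $U-Y$, $N$ and $g-1$ are bounded below by positive constants, and $N$, $g$, $\Theta$ and the Lipschitz constants of $g,\bar M,\Theta(t,\cdot)$ are bounded. For prescribed controls, there is at most one solution.
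\end{prop}

\begin{thm}\label{thm1}
Let $\Gamma\ge2$ and $\vartheta\in(0,1]$. There exist positive constants $\lambda,A,\Pi,\eps_0,k_0$ and $K$, depending only on $\Gamma$ and $\vartheta$, with the following property. For every $C^1$ gain with $k\ge k_0$ and $|\dot k|\le\Gamma k$, and for all data satisfying (H1)--(H3), the solution of the closed-loop system \eqref{mass}--\eqref{bc}, \eqref{feed} is global, and:
\begin{enumerate}
\item[(i)] $l$, $L-l$, $N$, $F_{in}$ and, in the PFZ, $f$ and $1-f$ are at least $1/K$. The quantities $N$, $F_{in}$, $|T_b|$ and $|T|$ are at most $K$.
\item[(ii)] The die profile satisfies
\begin{align*}
|F_d(t)-F_r(t)|+|T_d(t)-T_r(t)|&\le K/k(t)&&\text{if }t\ge\vartheta,\\
|M_d(t)-M_r(t)|&\le K/k(t)&&\text{if }X_r(t)\ge m_0+\vartheta .
\end{align*}
\item[(iii)] $|m(t)-m_r-(m_0-m_r)e^{-\lambda t}|\le\vartheta$ for all $t\ge0$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm2}
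Assume (H1)--(H2) for some $\Gamma$, and let $t_0>0$. Let $F_r,M_r,T_r$ be bounded Lipschitz functions on $[t_0,\infty)$, with $\inf F_r>0$ and $M_r\in[0,1]$. There exist controls $N,F_{in},M_{in}\in W^{1,\infty}(\R^+)$ and $T_b\in L^\infty(\R^+)$ for which \eqref{mass}--\eqref{bc} has a unique global solution, and
\[
(F_d,M_d,T_d)(t)=(F_r,M_r,T_r)(t)\qquad\text{for all }t\ge t_0 .
\]
This solution satisfies (i) for some $K$. Given $m_r\in(0,L)$ and $\vartheta>0$, the controls can be chosen so that $\limsup_{t\to\infty}|m(t)-m_r|\le\vartheta$.
\end{thm}

We comment on these statements before proving them.

\begin{remark}
The constant $K$ does not depend on $k$. A constant gain therefore gives any prescribed accuracy with the same bound on the controls. The gain $k(t)=k_0e^{\Gamma t}$ gives exponential convergence, and any rate can be obtained by enlarging $\Gamma$. Since $P(t,L)=b\,\eta(t,M_d,T_d)F_d$, the die pressure follows the corresponding profile as well.
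\end{remark}

\begin{remark}
The waiting time for the moisture in (ii) is optimal up to $\vartheta$, because $M_d$ is dictated by $M^0$ until the mass $m_0$ has left. The regularity required in Theorem \ref{thm2} is also natural, since the die profile of every solution is locally Lipschitz.
\end{remark}

\begin{remark}
The bound $K$ given by the proof is very large, and $T_b$ may take any real value. The theorems do not concern preassigned actuator limits or noisy measurements. They assert that the internal state is bounded, not that it converges.
\end{remark}

\noindent{\bf Proof of Theorem \ref{thm1}:} The proof has five steps. Put
\[
a=\frac1{2\Gamma^2},\qquad r=\frac a{2\Gamma},\qquad R=2\Gamma^2,\qquad
\rho=e^{-r/(2\Gamma)}<1,\qquad \kappa=\Gamma^3,
\]
and let $e=T_d-T_*$. By (H2)--(H3), $m_0,m_r\in[2a,L-2a]$, $z(0)\ge a$ and $e(0)=0$. In Steps 1--4 we work on an interval $[0,t^*)$ on which the solution exists and
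\begin{equation}\label{boot}
a\le m\le L-a,\qquad |e|\le e_0 ,
\end{equation}
where $e_0\in(0,1]$ will be chosen in Step 3. In these steps, $C$ denotes constants which depend only on $\Gamma$ and $\vartheta$, and \emph{not} on $e_0,A,\Pi,\eps_0,k$ or $t^*$. The increment of a function $u$ over an interval $J$ is written $[u]_J$.

\medskip
{\it Step 1. The interface and the hold-up.}

By (H1) and \eqref{flow},
\begin{equation}\label{qz}
\frac z\kappa\le\frac q{1-q}\le\kappa z .
\end{equation}

\begin{lem}\label{lem1}
Under (H1), every solution, whatever the controls, satisfies
\[
z(t)\ge e^{-\kappa L}\min\Big\{z(0),\ \min_{[0,t]}m\Big\}.
\]
\end{lem}

\begin{proof}
Let $\theta(t)=\int_0^t(1-q)N$. By \eqref{lag} and \eqref{qz}, $\dot X\le\kappa z\dot\theta$, so that $\frac d{dt}(e^{\kappa\theta}z)\ge e^{\kappa\theta}\dot Y$. For $t'\le t$ this gives
\begin{equation}\label{harn}
z(t)\ge e^{-\kappa(\theta(t)-\theta(t'))}\big(z(t')+Y(t)-Y(t')\big).
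\end{equation}
If $Y(t)\le m_0$, take $t'=0$. Otherwise, choose $t'$ such that $U(t')=Y(t)$; the last factor in \eqref{harn} is then $m(t')$. In both cases $Y(t)\le U(t')$. Since $\dot\theta=(g(Y)-1)\dot Y$, \eqref{geom} yields
\[
\theta(t)-\theta(t')=\int_{Y(t')}^{Y(t)}(g-1)\,ds\le L-m(t')\le L .\qedhere
\]
\end{proof}

By Lemma \ref{lem1} and \eqref{boot}, $z\ge ae^{-\kappa\Gamma}$. Hence \eqref{qz} gives $0<q_-\le q\le q_+<1$, with $q_\pm$ depending only on $\Gamma$.

The screw speed satisfies
\begin{equation}\label{Ndot}
\dot N=k(F_r-qN)+\frac{\dot k}k(N-1),\qquad N(0)=1 .
\end{equation}
Let $N_-=1/(2\Gamma)$ and $N_+=2\Gamma/q_-$, and assume $k_0\ge4N_+/a$. The right-hand side of \eqref{Ndot} is positive at $N=N_-$ and negative at $N=N_+$. Therefore
\begin{equation}\label{Nb}
N_-\le N\le N_+,\qquad F_-:=q_-N_-\le F_d\le N_+,\qquad
|X-X_r|\le\frac{N_+}k\le\frac a4 .
\end{equation}

We now fix $\delta>0$ and $\lambda>0$ such that
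\begin{equation}\label{delta}
\delta\le\frac{1-q_+}2,\qquad \gamma:=\rho(1+5\delta)e^\delta<1,\qquad \lambda=\frac{\delta F_-}\Gamma .
\end{equation}
Put $y=m-m_r$ and $\beta=F_d-\lambda y$. Since $|\lambda y|\le\delta F_d$, the filter reads
\begin{equation}\label{filter}
\eps\dot h=\beta(h^*-h),\qquad \frac{F_-}2\le\beta\le2N_+,\qquad
\frac1{(1+\delta)q}\le h^*:=\frac N\beta\le\frac1{(1-\delta)q}.
\end{equation}
It follows that
\begin{equation}\label{hb}
1<h_-\le h,g\le h_+,\qquad |\dot h|\le C/\eps ,
\end{equation}
where $h_-=\min\{\frac2{1+q_+},\frac\Gamma{\Gamma-1}\}$ and $h_+=\max\{2/q_-,\Gamma\}$. Thus $\dot X,\dot Y,\dot U\in[1/C,C]$, and $0\le\Omega\le\Omega_+$ for some $\Omega_+\le C$. The function $\bar M$ equals $M_*$ for $s\ge m_0$, and it is $C$-Lipschitz.

\begin{lem}\label{lem2}
We have $|y(t)-y(0)e^{-\lambda t}|\le(2+A/\lambda)\,\eps_0\log h_+$.
\end{lem}

\begin{proof}
Dividing the filter equation in \eqref{feed} by $h$ gives $\eps\frac d{dt}\log h=\dot y+\lambda y$. Hence $w=y-\eps\log h$ satisfies
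\[
\dot w=-\lambda w-(\lambda\eps+\dot\eps)\log h .
\]
It remains to integrate, using $0<\eps\le\eps_0$, $|\dot\eps|\le A\eps_0$ and $0<\log h\le\log h_+$.
\end{proof}

When $X(t)\ge m_0$, the particle at the die entered the barrel at time $\sigma(t)=U^{-1}(X(t))$. We have $X(t)-X(\sigma)=m(\sigma)\in[a,\Gamma]$. Together with \eqref{Nb} and (H3), this gives
\begin{equation}\label{sigma}
r\le t-\sigma(t)\le R,\qquad
\dot\sigma(t)=\frac{F_d(t)}{F_{in}(\sigma(t))}\le D:=\frac{N_+h_+}{N_-} .
\end{equation}
By \eqref{Nb} again, $\sigma(t)$ is defined for all $t\ge R$.

\medskip
{\it Step 2. The temperature and its echo.}

Define $H$ and $\Phi$ by
\[
\dot H=c(T_b-H),\qquad H(0)=0,\qquad \Phi(t,s)=\Theta(t,s)-H(t).
\]
Then $\partial_t\Phi=-c\Phi+\Omega$, an equation in which $T_b$ does not appear.

\begin{lem}\label{lem3}
The functions $H$, $\Theta$ and $\partial_t\Phi$ are bounded by $C$. Let $J=[t_1,t_2]$ with $|J|\le r/2$. If $X(t_1)\ge m_0$, then
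\begin{equation}\label{echo}
\big|[e-H]_J\big|\le\rho\,\big|[H]_{\sigma(J)}\big|+C\big|[h]_{\sigma(J)}\big|+C|J| .
\end{equation}
If $X(t_2)\le m_0$, then $|[e-H]_J|\le C|J|$. In all cases,
\begin{equation}\label{qmod}
\big|[q]_J\big|\le C\big(|[H]_J|+|[e]_J|+|J|\big).
\end{equation}
\end{lem}

\begin{proof}
Let $t_s$ be the entry time of the particle $s$, with $t_s=0$ if $s\le m_0$. The equation for $\Phi$ gives
\[
\big|\Phi(t,s)+e^{-c(t-t_s)}H(t_s)\big|\le\Gamma+\Gamma\Omega_+ .
\]
Now $H(t)=T_d(t)-\Phi(t,X(t))$ and $|T_d|\le\Gamma+1$. Using \eqref{sigma} and $H(0)=0$, we get
\[
|H(t)|\le\rho\sup_{[0,t]}|H|+2\Gamma+1+\Gamma\Omega_+ .
\]
Thus $H$, $\Phi$ and $\partial_t\Phi$ are bounded by $C$, and
\begin{equation}\label{Tb}
|\Theta|\le\frac{3(2\Gamma+1+\Gamma\Omega_+)}{1-\rho}.
\end{equation}

Next, consider two particles $s_1<s_2$ which are both in the barrel, and let $\Delta(t)=\Theta(t,s_2)-\Theta(t,s_1)$. They lie in the same zone unless $Y(t)\in[s_1,s_2]$. Since $\eta$ is nonincreasing in $T$,
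\begin{equation}\label{two}
\frac d{dt}|\Delta|\le-c|\Delta|+C\Big(|g(s_2)-g(s_1)|+|\bar M(s_2)-\bar M(s_1)|+\mathbf 1_{[s_1,s_2]}(Y(t))\Big).
\end{equation}
The time integral of the last term is at most $C(s_2-s_1)$, because $\dot Y\ge1/C$.

Suppose that $s_1\ge m_0$, and let $J'=[t_{s_1},t_{s_2}]$. Then $g(s_2)-g(s_1)=[h]_{J'}$ and
\[
\Delta(t_{s_2})=[T_{in}]_{J'}-[H]_{J'}-[\Phi(\cdot,s_1)]_{J'} .
\]
Integrating \eqref{two}, we obtain
\begin{equation}\label{two2}
|\Delta(t)|\le e^{-c(t-t_{s_2})}\big|[H]_{J'}\big|+C\big|[h]_{J'}\big|+C(s_2-s_1).
\end{equation}
If instead $s_2\le m_0$, then \eqref{two} and (H2) give $|\Delta(t)|\le C(s_2-s_1)$.

We apply these bounds with $s_i=X(t_i)$ and $t=t_1$. In the first case $J'=\sigma(J)$ and $t_1-t_{s_2}\ge r/2$, so the exponential in \eqref{two2} is at most $\rho$. Moreover,
\[
[e-H]_J=\Delta(t_1)+[\Phi(\cdot,s_2)]_J-[T_*]_J ,
\]
and the last two terms are bounded by $C|J|$. This proves \eqref{echo} and its counterpart for $X(t_2)\le m_0$.

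Finally,
\[
I=\int_X^Y\eta(t,\bar M,H+\Phi)\,ds,\qquad \eta_d=\eta(t,\bar M(X),T_*+e).
\]
Since $\dot X$, $\dot Y$ and $\partial_t\Phi$ are bounded by $C$, \eqref{qmod} follows from \eqref{flow} and (H1).
\end{proof}

\medskip
{\it Step 3. The feed follows the die flow.}

The ratio $F_d/F_{in}=qh$ is always at most $D$. We show that it is at most $1+5\delta$ outside an initial part of each period, whose length does not depend on $\Pi$.

\begin{lem}\label{lem4}
There exist $e_0\in(0,1]$, $A\ge1$, $\Pi_0\ge2$ and $\eps_1>0$, depending only on $\Gamma$ and $\vartheta$, such that, for every $\Pi>\Pi_0$ and $\eps_0\le\eps_1$,
\[
q(t)h(t)\le1+5\delta\qquad\text{whenever }(t\bmod\Pi)\ge\Pi_0 .
\]
\end{lem}

\begin{proof}
Fix $n\ge1$ with $h_+e^{-nF_-/4}\le\delta$. For an integer $j\ge1$ to be chosen, put $\Pi_0=jR+2$ and assume
\begin{equation}\label{small}
D^jn\eps_0\le r/2,\qquad An\eps_0\le\log2 .
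\end{equation}
Let $t\in[p\Pi+\Pi_0,(p+1)\Pi)$ for an integer $p\ge0$, and let $t'\in[t-n\eps(t),t]$. Define $J_0=[t',t]$ and $J_{i+1}=\sigma(J_i)$. By \eqref{sigma} and induction on $i\le j$,
\[
|J_i|\le D^in\eps(t)\le r/2,\qquad
J_i\subset[t-iR-1,\ t-ir]\subset[p\Pi+1+(j-i)R,\ t].
\]
In particular, $\sigma$ is defined on $J_i$ for $i<j$, and all these intervals lie in the same sweep of $\eps$.

For $i\ge1$, \eqref{eps} gives $\eps\ge e^{Ar}\eps(t)$ on $J_i$. Hence, by \eqref{hb},
\[
\big|[h]_{J_i}\big|\le CD^jn\,e^{-Ar}.
\]
Inserting this in \eqref{echo} yields, for $0\le i<j$,
\[
\big|[H]_{J_i}\big|\le\rho\big|[H]_{J_{i+1}}\big|+2e_0+CD^jn(e^{-Ar}+\eps_0).
\]
We iterate this inequality, bound the last increment by $|[H]_{J_j}|\le C$, and apply \eqref{qmod}. The result is
\[
|q(t)-q(t')|\le C\Big(\rho^j+e_0+D^jn\,(e^{-Ar}+\eps_0)\Big).
\]
Choose $j$ large and $e_0$ small, then $A$ large, and finally $\eps_1$ small. We can arrange that, for $\eps_0\le\eps_1$, \eqref{small} holds and the right-hand side is at most $\delta q_-$. None of these choices involves $\Pi$.

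On $[t-n\eps(t),t]$ we now have $q\ge q(t)/(1+\delta)$, and $\eps\le2\eps(t)$ by \eqref{small}. Solving \eqref{filter} on this interval gives
\[
h(t)\le h_+e^{-nF_-/4}+\frac{1+\delta}{(1-\delta)q(t)} .
\]
Since $q<1$ and $\delta\le1/2$, it follows that $q(t)h(t)\le\delta+(1+4\delta)$.
\end{proof}

\medskip
{\it Step 4. The barrel temperature.}

We fix $e_0$, $A$ and $\Pi_0$ as in Lemma \ref{lem4}, and set
\[
\Pi=(\Pi_0+R)\Big(1+\frac{R\log D}{r\delta}\Big).
\]
We then fix $\eps_0\le\eps_1$ so that the bound in Lemma \ref{lem2} is at most $\min\{\vartheta,a/2\}$, and write $\eps_{\min}=\min\eps>0$.

Let $\varphi$ be the continuous function with $\varphi(0)=0$ whose slope is $(\log D)/r$ on $[0,\Pi_0+R]$ and $-\delta/R$ on $[\Pi_0+R,\Pi]$. By the choice of $\Pi$, $\varphi(\Pi)=0$. We extend $\varphi$ periodically, so that $\varphi\ge0$. We claim that, with $\sigma=\sigma(t)$,
\begin{equation}\label{weight}
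\rho\,(qh)(\sigma)\,e^{\varphi(\sigma)}\le\gamma\,e^{\varphi(t)} .
\end{equation}
If $(\sigma\bmod\Pi)<\Pi_0$, then $[\sigma,t]$ lies in a rising part of $\varphi$. Thus $\varphi(t)-\varphi(\sigma)\ge\log D$, while $qh\le D$ and $\rho\le\gamma$. Otherwise, Lemma \ref{lem4} applies at $\sigma$, and $\varphi(t)-\varphi(\sigma)\ge-\delta$. The claim then follows from \eqref{delta}.

\begin{lem}\label{lem5}
There is $K_1$, depending only on $\Gamma$ and $\vartheta$, such that $k|e|\le K_1$ provided that $k_0$ is large enough in terms of $\Gamma$ and $\vartheta$.
\end{lem}

\begin{proof}
Put $\omega=ke$. Then $T_b=-F_d\omega$ and $\dot H=-cF_d\omega-cH$. The functions $H,h,\sigma$ are $C^1$, and $e$ is locally Lipschitz. Divide \eqref{echo} by $|J|$ and let $|J|\to0$. Using \eqref{hb}, \eqref{sigma} and $|H|\le C$, we find, for almost every $t$,
\begin{equation}\label{edot}
|\dot e+cF_d\omega|\le cF_d(t)\Big(\rho\,(qh)(\sigma)\,|\omega(\sigma)|+\frac{C_1}{\eps_{\min}}\Big),
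\end{equation}
where $C_1$ depends only on $\Gamma$ and $\vartheta$. The delayed term is absent when $X(t)<m_0$.

Define
\[
E(t)=\frac{4C_1}{(1-\gamma)\eps_{\min}}\,e^{\varphi(t)} .
\]
We have $\omega(0)=0$. Suppose that $t_1$ is the first time at which $|\omega|=E$. For $t<t_1$, \eqref{weight} and \eqref{edot} give
\[
\frac d{dt}|\omega|\le\Gamma|\omega|+kcF_d\Big(-|\omega|+\gamma E+\frac{1-\gamma}4E\Big).
\]
On a left neighborhood of $t_1$ we have $|\omega|\ge(1-\frac{1-\gamma}4)E$. If $k_0$ is large, it follows that, almost everywhere on this neighborhood,
\[
\frac d{dt}|\omega|\le\Big(\Gamma-\frac{k_0F_-(1-\gamma)}{2\Gamma}\Big)E<-\frac\delta RE\le\dot E .
\]
So $E-|\omega|$ is positive and increasing there, and it cannot vanish at $t_1$. This contradiction proves the lemma, with $K_1=\max E$.
\end{proof}

\medskip
{\it Step 5. Global existence and tracking.}

Increase $k_0$ so that $K_1/k_0\le e_0/2$ and $k_0\ge2\Gamma/q_-$. On $[0,t^*)$, Lemmas \ref{lem2} and \ref{lem5} give
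\[
\tfrac32a\le m\le L-\tfrac32a,\qquad |e|\le e_0/2 .
\]
This improves \eqref{boot} strictly. By continuity, \eqref{boot} holds on the whole interval of existence.

All design parameters are now fixed, and from here on $C$ may depend on them, but still not on $k$. We have $|T_b|\le N_+K_1$, so $H$ is $C$-Lipschitz. The same is true of $h$ and $g$ by \eqref{hb}, of $e$ by \eqref{edot}, of $q$ by \eqref{qmod}, and of $\Theta$ by \eqref{two2} and its counterpart for $s_2\le m_0$. By \eqref{geom}, $l\ge a$ and $U-Y\ge a/h_+$. Proposition \ref{prop1} now shows that the solution is global. Assertions (i) and (iii) have been proved along the way.

For $t\ge\vartheta$ we have $T_*=T_r$, so Lemma \ref{lem5} gives the temperature estimate in (ii). If $X_r(t)\ge m_0+\vartheta$, then $M_r(t)=\bar M(X_r(t))$, whereas $M_d(t)=\bar M(X(t))$. The moisture estimate thus follows from \eqref{Nb}.

Finally, let $u=k(F_d-F_r)$. Differentiating $F_d=qN$ and using \eqref{Ndot}, we get
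\[
\frac d{dt}|u|\le(\Gamma-kq)|u|+Ck\le-\frac{q_-}2k|u|+Ck .
\]
Consequently,
\begin{equation}\label{u}
|u(t)|\le C+|u(0)|\exp\Big(-\frac{q_-}2\int_0^tk\Big).
\end{equation}
Since $|u(0)|\le Ck(0)$ and $\int_0^\vartheta k\ge\vartheta e^{-\Gamma}k(0)$, we conclude that $|u(t)|\le C$ for $t\ge\vartheta$. This completes the proof of Theorem \ref{thm1}. \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{thm2}:}
We may assume $\vartheta\le\min\{t_0,1\}$. The number $q(0)$ is determined by the initial data. Extend the demands to $[0,t_0]$ as Lipschitz functions, with $F_r>0$, $M_r\in[0,1]$ and
\[
F_r(0)=q(0),\qquad X_r(t_0)\ge L+1 .
\]
After enlarging $\Gamma$, (H1)--(H3) hold. Apply Theorem \ref{thm1} with constant gains $k\to\infty$.

Here $u(0)=0$, so $\dot N=-u$ is bounded independently of $k$ by \eqref{u}. By Step 5, the functions $N,h,X,Y,U,q,g$ and $\Theta$ are then Lipschitz uniformly in $k$, and $T_b$ is uniformly bounded. The function $\bar M$ does not depend on $k$. Extend $\Theta$ to $\R^+\times\R^+$ with the same Lipschitz constant. Along a subsequence, the Lipschitz functions converge locally uniformly, and $T_b$ converges weakly-$*$ in $L^\infty(\R^+)$.

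The limit of $Y$ is strictly increasing. Hence, for each $s$, the indicator functions in \eqref{lag} converge for almost every $t$. The control $T_b$ enters linearly, and $z$ and $g-1$ stay away from zero. We can therefore pass to the limit in the integrated form of \eqref{lag} and in \eqref{flow}.

The limit is a global solution satisfying (i) and (iii), with controls of the stated regularity. By (ii), its die profile equals the demand for $t\ge t_0$. By Proposition \ref{prop1}, it is the only solution with these controls. \hfill$\square$

\begin{remark}
Boundedness of the viscosity can be traded for weak viscous heating. Let $\eta(M,T)$ be positive, locally Lipschitz on $[0,1]\times\R$ and nonincreasing in $T$, for example an exponential law. Let $T^\sharp$ be the right-hand side of \eqref{Tb} with $\Omega_+=1$, and freeze $\eta$ outside $|T|\le T^\sharp$. The bounds for the frozen law affect $\kappa$ and the later constants, but not $a,r,R,\rho$. If $\mu_p,\mu_f$ are so small that $\Omega_+\le1$, then \eqref{Tb} gives $|T|\le T^\sharp$. The solutions constructed above then solve the original system.
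\end{remark}

\section{An obstruction to prescribing the residence time}\label{sec4}

Since there are four controls, one might expect that a time-varying hold-up can be prescribed exactly, together with the die profile. With a bounded barrel temperature this is false, even for a smooth demand that is uniformly as close to a constant as we wish. The mechanism is the focusing of characteristics at a periodic orbit, which is familiar from the wave equation with a moving wall \cite{Cooper}.

\begin{prop}\label{prop2}
Assume (H1), with $\mu_p=\mu_f=0$ and $T_{in}\equiv0$. Let $m_r\in(0,L)$ and $1-e^{-cm_r}<\alpha<1$, and let $\nu$ be a positive integer multiple of $2\pi/m_r$. There is no global solution with $T_b\in L^\infty(\R^+)$ such that, for all large $t$,
\[
F_d(t)=1,\qquad T_d(t)=1,\qquad m(t)=m_r-\frac\alpha\nu\sin\nu t .
\]
\end{prop}

\begin{proof}
Suppose that such a solution exists. A particle entering at a large time $t$ leaves at time $S(t)=t+m(t)$, and $\dot S=1-\alpha\cos\nu t>0$. Its exit temperature is $1$, so
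\[
e^{cS(t)}=\int_t^{S(t)}c\,e^{c\tau}T_b(\tau)\,d\tau .
\]
Differentiation gives, almost everywhere,
\begin{equation}\label{rec}
T_b(S(t))=1+\Lambda(t)T_b(t),\qquad \Lambda(t)=\frac{e^{-cm(t)}}{1-\alpha\cos\nu t}>0 .
\end{equation}
Since $S$ is a diffeomorphism, for almost every large $t$ both \eqref{rec} and the bound $|T_b|\le\|T_b\|_\infty$ hold along the whole orbit $t_i=S^i(t)$.

The phase $\xi=\nu t\bmod2\pi$ evolves by $\xi\mapsto\xi-\alpha\sin\xi$. The point $\pi$ is fixed, and all other orbits converge to $0$. Near $\xi=\pi$ we have $\Lambda\le\Lambda_0$ for some $\Lambda_0<1$, and near $\xi=0$ we have $\Lambda>1$.

Choose $n$ with $\Lambda_0^n\|T_b\|_\infty<1$. Take an orbit as above whose initial phase differs from $\pi$, but is so close to it that $\Lambda(t_i)\le\Lambda_0$ for $i<n$. Then \eqref{rec} gives
\[
T_b(t_n)\ge1-\Lambda_0^n\|T_b\|_\infty>0 ,
\]
and $T_b(t_i)$ remains positive afterwards. For large $i$ the phase is near $0$, so $T_b(t_{i+1})\ge1+T_b(t_i)$. This contradicts the boundedness of $T_b$.
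\end{proof}

The obstruction is thermal, not mechanical. For $\eta\equiv1$, $b\ge L$ and $\nu$ large, the demands on $F_d$ and $m$ are met, from compatible initial data, by $N=1+b/z$ and $F_{in}=1-\alpha\cos\nu t$. Indeed $F_{in}<2<N$, and $N$ is bounded by Lemma \ref{lem1}.

\section{Conclusion}\label{sec5}

For a bounded, uniformly positive Lipschitz viscosity law that is nonincreasing in the temperature, we have shown that the flow rate, moisture and temperature at the die of the bi-zone extruder can be prescribed for all future time, from large Lipschitz data and with bounded controls. They can also be tracked by an output feedback that knows only bounds on the parameters and disturbances. The hold-up can be regulated at the same time to within any tolerance of a constant, whereas exact tracking of a time-varying hold-up can fail.

Several questions remain open. One is whether the tolerance on a constant hold-up can be removed. Others are the treatment of unbounded viscosity laws with strong viscous heating, and the description of the profiles that can be reached under given actuator limits.

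\appendix

\noindent{\bf Proof of Proposition \ref{prop1}.}
Suppose that the solution of \eqref{lag}, \eqref{feed} is known up to a time $t_1\ge0$. Let $\mathcal B$ be the set of continuous pairs $(\tilde q,\tilde T)$ on $[t_1,t_1+\tau]$ whose uniform distance from $(q(t_1),T_d(t_1))$ is at most $\frac12\min\{q(t_1),1-q(t_1)\}$. Here the constants $C$ depend on the data, on the bounds listed in the proposition and on $k$ over a bounded time interval, but not on $\tau\le1$.

Given such a pair, determine $X$, $N$ and $T_b$ from $\dot X=\tilde qN$ and the first and last lines of \eqref{feed}, with $F_d=\tilde qN$ and $T_d=\tilde T$. Then determine $Y$ from \eqref{lag}. For small $\tau$, the quantities $N$, $\dot Y$, $Y-X$ and $U(t_1)-Y$ are bounded below by $1/C$. In particular, only the particles present at time $t_1$ are involved.

For each of these particles, solve the ordinary differential equation for $\Theta(\cdot,s)$ on the whole time interval, continuing it after the particle has left. Inequality \eqref{two} uses only (H1) and upper bounds for $N$ and $g$. It shows that $\Theta$ is $C$-Lipschitz. Formula \eqref{flow} and the trace $\Theta(t,X(t))$ now define a new pair. This pair is $C$-Lipschitz and has the correct value at $t_1$, so it belongs to $\mathcal B$ if $\tau$ is small.

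Consider two pairs at distance $d$. The corresponding $N$ and $T_b$ differ by at most $Cd$, and the corresponding $X$ and $Y$ by at most $C\tau d$. Since $\dot Y\ge1/C$, a given particle is assigned to different zones only during a set of times of measure at most $C\tau d$. By Gronwall's inequality, the temperatures differ by at most $C\tau d$. The same bound holds for the new pairs, because $\Theta$ and $\bar M$ are Lipschitz in $s$. Hence the map is a contraction for small $\tau$.

Once the fixed point is known, $(h,U)$ solves an ordinary differential equation, and $h>1$ persists for small $\tau$. This defines $g$, $\bar M$ and $\Theta$ on the new particles, and \eqref{two} again gives their Lipschitz regularity. The time $\tau$ depends only on the stated bounds, which proves the continuation criterion.

Every solution yields a fixed point of this map on a short interval, which proves uniqueness. For prescribed controls the same argument applies, with $N$ and $T_b$ given. \hfill$\square$

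\end{document}
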